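# Minimax Pure Exploration with Structured Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification among $N$ arms in $\mathbb R^d$. The learner offers $K$ arms and sees only a winner, drawn from a multinomial logit model whose parameter has norm at most $B$. For gap $\Delta$ and error probability $\delta$, Gupta, Saha and Katariya proved an upper bound of $\tilde O(d^2/(K\kappa^2\Delta^2))$, where $\kappa$ can be exponentially small in $B$. They asked how to close the distance to their $\Omega(d\log(1/\delta)/\Delta^2)$ lower bound. We show that, for every $K$, the minimax sample complexity is of order
$$\frac{d}{\Delta^2}\Big(\min\Big\{d,\log\frac{eN}{d}\Big\}+\log\frac1\delta\Big),$$
up to an additive warm-up term. The warm-up is independent of $\Delta$, nearly linear in $d$ and nearly *logarithmic* in $B$, and it vanishes when $B\le15$. A logarithmic dependence on $B$ is unavoidable. If an offer may not repeat an arm, the leading term increases by $\Theta(K\log(d/\delta)/\Delta^2)$.

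## 1 Introduction

A standard bandit algorithm learns from numerical rewards, while feedback from people often comes as a choice among alternatives. The multinomial logit (MNL) model describes such a choice: each of the $K$ offered arms wins with probability proportional to the exponential of its utility. When utilities are linear in $d$ known features, one may hope to find the best of $N$ arms with far fewer than $N$ queries.

Gupta et al. (2021) introduced this problem. Their main theorem bounds the stopping time $\tau$ by
$$O\Big(\frac{d\,(d+\log(N\tau/\delta))}{K\kappa^2\Delta_{\min}^2}\Big),\tag{1}$$
where $\Delta_{\min}$ is the smallest utility gap and $\kappa$ bounds the curvature of the likelihood from below. They matched it, up to logarithms and $\kappa$, only when $K=N=d$. We determine the leading term up to absolute constants for all $d,N,K$ and $\delta$, with no curvature assumption (Corollary 1). There are three difficulties.

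The first is that the maximum likelihood estimate is biased. We instead attach artificial time stamps to the observed wins. This turns winner feedback into unbiased linear measurements and gives a confidence bound free of $\kappa$ (Theorem 1).

The second is that these measurements are cheap only for arms of similar utility. Comparing two distant arms reveals little beyond their order. Our warm-up combines both kinds of information to discard every distant arm, at a cost nearly logarithmic in $B$ (Lemma 4). To our knowledge, no earlier bound for this model is polylogarithmic in both $N$ and $B$.

The third is that the lower bound must hold against adaptive learners, which can concentrate on promising arms. We compare all hard instances with one environment whose parameter moves by gradient ascent on the observed winners (Theorem 3).

**Related work.** For $K=2$, the algorithm of Jun et al. (2021) has no $\kappa$ in its leading term. Its additive cost is of order at least $\kappa^{-1}d^2$, which can be exponential in $B$, and they show that general logistic bandits require such a dependence on $\kappa$. Their leading term depends on the geometry of the instance and can be smaller than ours on easy instances. Lee and Oh (2026) identify the best MNL *assortment* with $\tilde O(d\log(N/\delta)(\Delta^{-2}+(\kappa\Delta)^{-1}))$ samples. Chen et al. (2025) obtain polynomial dependence on the reward range in preference-based policy learning. For arms without features, Saha and Gopalan (2019) showed that larger subsets do not help under winner feedback.

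With Gaussian rewards, Maiti et al. (2026) prove upper bounds of the same form as our leading term. They also give lower bounds for finding an approximately best arm in particular arm sets. Our elimination stage, like theirs, builds on median elimination (Even-Dar et al., 2006).

The idea of sorting a sample and drawing conclusions about unseen points is due to Kane et al. (2017). Hopkins et al. (2020) extended it to noisy classification, and Cohen-Addad et al. (2025) applied it to linear optimization with exact comparisons. Lemma 6 is an elliptical-potential version of this idea. The reweighting in our warm-up follows Clarkson (1995).

## 2 Problem Setting

The known set $\mathcal A$ has at most $N$ arms, with features in the unit ball of $\mathbb R^d$, where $2\le d\le N$. Different arms may share a feature vector. Arm $a$ has utility $u(a)=\langle\theta^*,a\rangle$, where $\|\theta^*\|_2\le B$ and $B$ is known. A query $(x_1,\dots,x_K)$ returns position $i$ with probability
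$$\mu_i(\theta^*)=\frac{\exp\langle\theta^*,x_i\rangle}{\sum_j\exp\langle\theta^*,x_j\rangle}.$$
The best arm $a^*$ is unique. We write $u^*=u(a^*)$ and $\Delta_{\min}=u^*-\max_{a\ne a^*}u(a)$.

We treat two action models.

- **With repeats.** Every element of $\mathcal A^K$ is an action, as in the algorithm behind (1). Here we put $k=2$.
- **Distinct arms.** An action consists of $K$ different arms, and $|\mathcal A|\ge K$. Here we put $k=K$.

With repeats, a *duel* between $x$ and $y$ (a query with $K=2$) can be simulated. Offer $\lfloor K/2\rfloor$ copies of each. If $K$ is odd, add one more copy of $y$ and query again whenever that position wins, which has probability at most $1/2$. By Chernoff's bound, $M$ duels take $O(M+\log(1/\delta))$ queries with probability $1-\delta$. We therefore describe all algorithms with actions of $k$ distinct arms. A duel of an arm with itself is a coin flip.

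Let $\delta\le1/4$. Define $T^*$ as the least $T$ for which some algorithm making at most $T$ queries returns $a^*$ with probability at least $1-\delta$ on every instance with $\Delta_{\min}\ge\Delta$. Put
$$\ell=\min\{d,\log(eN/d)\},\qquad b=\log(e+B),$$
$$H=d\ell+d\log(1/\delta)+k\log(d/\delta),$$
$$W=k(db+k)\log(db+k)\,\big(\min\{\log N,db\}+\log(1/\delta)\big).$$
We also use $W_0=(d+k)\log k+k\ell$, which is $O(W)$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. An arm is a *contender* if $u(a)\ge u^*-30$. When $B\le15$, every arm is a contender.

## 3 Confidence Bound

An MNL winner maximizes utility plus Gumbel noise (Yellott, 1977). The next lemma recovers such noisy utilities from the winners alone. Proofs for this section are in Appendix A.

**Lemma 1.** Let $S$ be an action, let $U\subseteq S$ consist of arms with utility at least $\max_Su-30$, and let $t\ge1$. By querying $S$ one can generate *readings*
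$$G_{a,i}=u(a)-c_S+\xi_{a,i},\qquad a\in U,\ i\le t,$$
where $c_S$ is nonrandom and the $\xi_{a,i}$ are i.i.d. with mean $0$ and variance $\pi^2/6$. For $s\ge0$, the number of queries exceeds $Ck(t+\log k+s)$ with probability at most $e^{-s}$.

We call $k(t+\log k)$ the *nominal cost* of this procedure. Adaptively chosen calls of total nominal cost at most $M$ use
$$O(M+k\log(1/\delta))\tag{2}$$
queries with probability $1-\delta$. Indeed, there are at most $M/k$ calls, and the excess $s$ of each satisfies $\mathrm E e^{s/2}\le2$ given the past. Markov's inequality then gives (2).

For a set $U$ of arms, put $\tilde a=(a,1)$ and $V_U=\sum_{a\in U}\tilde a\tilde a^\top$. The leverage of $x$ is $h(x)=\tilde x^\top V_U^+\tilde x$ if $\tilde x$ is in the range of $V_U$, and $\infty$ otherwise. The leverages of the arms in $U$ are at most $1$ and sum to at most $d+1$.

**Theorem 1.** Let $U$ be a set of contenders, let $\epsilon,\bar h>0$, and let $J\ge2$. There is a procedure $\mathtt{Estimate}(U,\bar h,\epsilon,J)$ of nominal cost
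$$O\big((|U|+k)(J+J\bar h/\epsilon^2+\log k)\big)$$
that returns estimates $\hat u(x)$ with the following property. For a nonrandom shift $\bar u$, call $x$ *accurate* if $|\hat u(x)-(u(x)-\bar u)|\le\epsilon$. Then:

1. Each $x$ with $h(x)\le\bar h$ is inaccurate with probability at most $2^{-J}h(x)/\bar h$.
2. If $J\ge C(d+\log(1/\delta))$, all such $x$ are accurate simultaneously with probability at least $1-\delta$.

## 4 Algorithm

The algorithm has two components. $\mathtt{Localize}$ finds a set $\mathcal S$ of contenders containing $a^*$. $\mathtt{Select}(\mathcal S,\epsilon,\delta)$ finds an arm within $\epsilon$ of the best arm in $\mathcal S$.

### 4.1 Stopping Criterion

We stop when a nearly best arm clearly beats a nearly best rival.

**Algorithm 1.**

1. Set $\mathcal S=\mathtt{Localize}(\delta/4)$. If $\mathcal S$ is a singleton, return its arm.
2. For $i=1,2,\dots$, with $\epsilon_i=2^{-i}$ and $\delta_i=\delta/(24i^2)$:
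   - Set $a=\mathtt{Select}(\mathcal S,\epsilon_i,\delta_i)$ and $a'=\mathtt{Select}(\mathcal S\setminus\{a\},\epsilon_i,\delta_i)$.
   - Run $\mathtt{Estimate}(\{a,a'\},1,\epsilon_i/2,\lceil\log_2(2/\delta_i)\rceil)$.
   - If $\hat u(a)-\hat u(a')>2\epsilon_i$, return $a$.

### 4.2 Action-Selection Strategy

**Algorithm 2: $\mathtt{Select}(\mathcal S,\epsilon,\delta)$.** Put $\epsilon'=\epsilon/14$.

1. If $|\mathcal S|>2(d+k)$, choose $U\subseteq\mathcal S$ of size $2(d+k)$ to maximize the determinant of $V_U$ on $\mathrm{span}\{\tilde a:a\in\mathcal S\}$. Run $\mathtt{Estimate}(U,\frac{2d}{d+k},\epsilon',\lceil C(\ell+\log\frac1\delta)\rceil)$. Keep $U$ and the $d$ other arms with the highest estimates (all of them, if there are fewer).
2. For $j=1,2,\dots$, while $|\mathcal S|>k$, run $\mathtt{Estimate}(\mathcal S,1,(5/6)^j\epsilon',j+\lceil\log_2\frac{16}\delta\rceil)$. Keep the $\lceil|\mathcal S|/2\rceil$ arms with the highest estimates.
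3. Run $\mathtt{Estimate}(\mathcal S,1,\epsilon',\lceil\log_2\frac{4(d+1)}\delta\rceil)$ and return the arm with the highest estimate.

### 4.3 Warm-Up

A *chain* is a list of arms $p_1,p_2,\dots$, called pivots, with $u(p_i)-u(p_{i+1})\ge1$. Given an arm $y$ and a chain of at most $m$ pivots, the routine $\mathtt{Locate}$ (Lemma 5) uses $O(\log m)$ duels. For *every* pivot $p$, it returns an estimate $\hat c(y,p)$ of $u(y)-u(p)$ clipped to $[-12,12]$, with error at most $1$.

The next procedure labels most arms under a distribution $q$. It uses $m=\lceil C_0db\rceil$ and absolute constants $\gamma,C_0,C_1$ fixed in Appendix B.4. We state it for duels. Appendix B.5 extends it to $k>2$.

**Algorithm 3: $\mathtt{Label}(q)$.**

1. Start with no pivots and draw $m$ arms from $q$. Locate each drawn arm $y$ in turn. If $|\hat c(y,p)|\ge2$ for all pivots $p$, insert $y$ at position $1+\#\{p:\hat c(y,p)<0\}$. Finally, locate the top pivot $p_1$.
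2. Draw $m$ more arms from $q$ and locate each. List, with multiplicity, all pairs $(y,p)$ of a new draw and a pivot with $|\hat c(y,p)|\le7$.
3. For each listed pair, obtain one reading of both arms from duels. Let $Y$ be the reading of $y$ minus that of $p$, and let $z=y-p$. Set $V=\sum zz^\top$ and $\hat\theta=V^+\sum zY$. If this step reaches $C_1m$ duels, quit with no labels.
4. Let $\Theta=\{\theta:\|\theta\|\le B,\ \langle\theta,p_i-p_{i+1}\rangle\ge1\text{ for all }i\}$. Say that $x$ is *attached* to $p$ if $(x-p)(x-p)^\top\preceq\gamma V$ and $|\langle\hat\theta,x-p\rangle|\le7$. For each arm $x$:
   - If $\langle\theta,p_1-x\rangle>1$ for all $\theta\in\Theta$, label $x$ *dominated*.
   - Otherwise, if $x$ is attached to some pivot, let $p$ be the first such pivot. Label $x$ *close* if $\hat c(p_1,p)\le10$, and *dominated* if not.
   - Otherwise, leave $x$ unlabelled.

The label *close* is *wrong* if $u(x)-u(p_1)\notin[-19,8]$. The label *dominated* is wrong if $u(x)\ge u^*-1$.

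**Algorithm 4: $\mathtt{Localize}(\delta)$.**

1. Take a maximal set $\mathcal N\subseteq\mathcal A$ with pairwise distances greater than $1/B$. Represent each arm by a nearest member of $\mathcal N$.
2. For $R=\lceil16\log_2(2|\mathcal N|/\delta)\rceil$ rounds, run $\mathtt{Label}(q)$ with $q(x)\propto2^{n(x)}$ on $\mathcal N$. Here $n(x)$ counts the previous rounds that left $x$ unlabelled.
3. Return the arms whose representatives were labelled close at least $3R/4$ times.

## 5 Analysis

### 5.1 Sample Complexity - Upper Bound

The first two lemmas are proved in Appendix B.

**Lemma 2.** If $\mathcal S$ consists of contenders and $\epsilon\le1$, then $\mathtt{Select}$ has nominal cost $O(H/\epsilon^2+W_0)$. With probability at least $1-\delta$, its output has utility at least $\max_{\mathcal S}u-\epsilon$.

**Lemma 3.** $\mathtt{Label}(q)$ uses $O(k(db+k)\log(db+k))$ queries. The expected $q$-mass of the unlabelled arms is at most $1/25$. Each fixed arm receives a wrong label with probability at most $1/25$.

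**Lemma 4.** $\mathtt{Localize}(\delta)$ uses $O(W)$ queries. With probability at least $1-\delta$, it returns a set of contenders containing $a^*$.

*Proof.* Comparing volumes gives $|\mathcal N|\le\min\{N,(1+2B)^d\}$, so the cost follows from Lemma 3.

By the choice of $q$, each round multiplies $\sum_{x\in\mathcal N}2^{n(x)}$ by at most $1.04$ in conditional expectation. The same holds for $\sum_{x\in\mathcal N}2^{w(x)}$, where $w(x)$ counts wrong labels. Since $\log_21.04<1/16$, Markov's inequality shows that, with probability at least $1-\delta$, all final counts satisfy
$$n(x),\,w(x)\le\log_2(2|\mathcal N|/\delta)+R/16\le R/8.$$

An arm and its representative differ in utility by at most $1$. So the representative of $a^*$ is labelled close whenever it has a label that is not wrong. This happens at least $3R/4$ times, and $a^*$ is returned.

Each retained representative is correctly labelled close at least $5R/8$ times. Any two therefore share such a round, and their utilities differ by at most $27$. Every returned arm is thus within $29$ of $u^*$. ∎

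**Theorem 2.**

(a) Let $\epsilon\in(0,1]$. With probability at least $1-\delta$, $\mathtt{Select}(\mathtt{Localize}(\delta/4),\epsilon,\delta/4)$ returns an arm of utility at least $u^*-\epsilon$ within $O(H/\epsilon^2+W)$ queries. If $B\le15$, the warm-up can be skipped and $W$ replaced by $W_0$.

(b) Let $\Delta=\min\{1,\Delta_{\min}\}$. The stopping time $\tau$ and output $\hat a$ of Algorithm 1, which is not given $\Delta$, satisfy
$$\mathrm P\Big(\tau\le C\,\frac{H+(d+k)\log\log(4/\Delta)}{\Delta^2}+CW\ \wedge\ \hat a=a^*\Big)\ge1-\delta.$$

*Proof.* We allow failure probability $\delta/4$ each for the warm-up, the later estimates, the bound (2), and the simulation of duels. Part (a) follows from Lemmas 2 and 4.

For (b), note that $3\sum_i\delta_i\le\delta/4$, and suppose that all calls succeed. If the algorithm stops in round $i$, then $u(a)>u(a')+\epsilon_i\ge\max_{\mathcal S\setminus\{a\}}u$, so $a=a^*$. Once $\epsilon_i<\Delta/3$, we have $a=a^*$ and $\hat u(a)-\hat u(a')\ge\Delta-\epsilon_i>2\epsilon_i$. Hence there are at most $\log_2(6/\Delta)$ rounds.

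Round $i$ has nominal cost $O(4^i(H+(d+k)\log i)+W_0)$. Since $W_0=O(kH)$, the term $W_0$ is absorbed once $4^i\ge k$. In the earlier rounds it contributes $O(W_0\log k)=O(W)$. Summing over $i$ and applying (2) finishes the proof. ∎

**Remark.** The factor $1/K$ in (1) is always outweighed by $\kappa^{-2}$. After $t$ queries, let $F$ be the Fisher information and let $V$ be the sum of $xx^\top$ over all offered arms. Gupta et al. assume $F\succeq\kappa V$, and their design satisfies $\max_{a,a'}\|a-a'\|_{V^{-1}}^2=O(d/(tK))$. Each query adds $\frac12\sum_{i,j}\mu_i\mu_j(x_i-x_j)(x_i-x_j)^\top$ to $F$, so
$$\kappa d\le\mathrm{tr}(V^{-1}F)=O(d/K).$$
Thus (1) is at least of order $Kd(d+\log(N\tau/\delta))/\Delta_{\min}^2$. Our leading term with repeats is smaller by a factor $\Omega(K)$, even for the most favourable $\kappa$.

### 5.2 Sample Complexity - Lower Bound

**Theorem 3.** If $\Delta\le\min\{1,B/3\}$, then $T^*\ge cH/\Delta^2$ in both action models.

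The proof is in Appendix C. The terms $d\log(1/\delta)$ and $k\log(d/\delta)$ come from coordinate vectors. The term $d\ell$ comes from random sign vectors and the moving environment described in the introduction.

**Corollary 1.** For $\Delta\le\min\{1,B/3\}$,
$$cH/\Delta^2\le T^*\le C(H/\Delta^2+W).$$
With repeats, if $B\le15$ or $\Delta\le\log^{-3/2}(d(e+B))$, then for every $K\ge2$,
$$T^*=\Theta\Big(\frac d{\Delta^2}\Big(\min\Big\{d,\log\frac{eN}d\Big\}+\log\frac1\delta\Big)\Big).$$

*Proof.* Use Theorem 3, and Theorem 2(a) with $\epsilon=\Delta/2$, stopping the algorithm at its query bound. For $k=2$ we have $W_0=O(H)$. Also $\min\{\log N,db\}\le(b+\log d)\ell$, so $W=O(H(b+\log d)^3)$. ∎

Some dependence on $B$ is necessary. The next result is modelled on the three-dimensional lower bound of Kane et al. (2017) for classification.

**Theorem 4.** Let $d\ge3$, $\Delta\le1$ and $n=\lfloor\min\{N,(\log B)/5\}\rfloor\ge4K$. Then $T^*>n/(4K)$ in both action models.

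For fixed $d\ge3$, $K$, $\Delta$ and $\delta$, and $N=\lceil\log B\rceil$, this places $T^*$ between $\Omega(\log B)$ and $O(\log B\,(\log\log B)^2)$.

## 6 Conclusion

We found the minimax leading term of best-arm identification under structured winner feedback, and reduced the dependence on the parameter norm to nearly logarithmic. Larger offers never improve the leading term, and they worsen it when the arms must be distinct and $K$ is large. The exact order of the warm-up in $d$, $N$ and $K$ remains open. Our constants are large, and we make no claim of practical efficiency or instance optimality.

---

# Supplementary Material

## A Confidence Bound

### A.1 Proof of Lemma 1

Before each query of $S$, advance an artificial clock by an independent $\mathrm{Exp}(1)$ amount. By Poisson thinning, the wins of the arms form independent Poisson processes with rates $\mu_a=e^{u(a)}/\sum_{x\in S}e^{u(x)}$. Continue until every arm of $U$ has $t$ wins. Let $E_{a,i}$ be the $i$-th interarrival time of $a$, and put
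$$G_{a,i}=-\log E_{a,i}=\log\mu_a-\log(\mu_aE_{a,i}).$$
The variables $-\log(\mu_aE_{a,i})$ are i.i.d. standard Gumbel, with variance $\pi^2/6$. Their mean is absorbed in $c_S$.

For $a\in U$ we have $\mu_a\ge e^{-30}/k$. After $\lceil8e^{30}k(t+\log k+s)\rceil$ queries, Chernoff's bound shows that $a$ has fewer than $t$ wins with probability at most $e^{-s}/k$. A union bound finishes the proof. ∎

### A.2 Proof of Theorem 1

Fix $A\subseteq U$ of size $\min\{|U|,\lceil k/2\rceil\}$, and let $\bar u$ be its mean utility. Partition $U$ into $O(1+|U|/k)$ blocks of size at most $\lfloor k/2\rfloor$. No block is larger than $A$.

Put $s=\lceil128\bar h/\epsilon^2\rceil$. For each block, choose an action containing the block and $A$, and take $sJ$ readings of those arms. Lemma 1 applies because they are contenders, and the nominal cost is as claimed.

For $a\in U$, use the readings taken for its block to form
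$$Y_a^{(i)}=G_{a,i}-\frac1{|A|}\sum_{x\in A}G_{x,i}.$$
The vectors $Y^{(i)}$ are i.i.d., with $\mathrm EY_a^{(i)}=\langle\tilde a,\tilde\theta\rangle$ for $\tilde\theta=(\theta^*,-\bar u)$. If $w$ is supported on one block, then $\langle w,Y^{(i)}\rangle$ combines independent readings with a coefficient vector of norm at most $\|w\|+|\sum_aw_a|/\sqrt{|A|}\le2\|w\|$. The blocks are independent, so $\mathrm{Cov}(Y^{(i)})\preceq8I$.

We now use a median of means, as in Lugosi and Mendelson (2019). Average the vectors $V_U^+\sum_a\tilde aY_a^{(i)}$ in $J$ batches of size $s$, obtaining $v_1,\dots,v_J$. Let $\hat u(x)$ be a median of the $\langle\tilde x,v_j\rangle$.

If $h(x)\le\bar h$, each $\langle\tilde x,v_j\rangle$ has mean $u(x)-\bar u$ and variance at most $8h(x)/s$. By Chebyshev's inequality, it errs by more than $\epsilon$ with probability at most $p=h(x)/(16\bar h)$. The median does so with probability at most $2^Jp^{J/2}\le2^{-J}h(x)/\bar h$. This proves part 1.

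For part 2, we use the inequality of Vapnik and Chervonenkis (1971). For a class of VC dimension $D$ and at least $C(D+\log(1/\delta))$ i.i.d. points, all empirical frequencies are within $1/8$ of their probabilities with probability $1-\delta$. The half-spaces $\{v:\pm\langle\tilde x,v-\tilde\theta\rangle>\epsilon\}$ with $h(x)\le\bar h$ have VC dimension at most $d+2$, and each has probability at most $1/16$. So each contains fewer than $J/2$ of the $v_j$, and all the medians are accurate. ∎

## B Sample Complexity: Upper Bound

### B.1 Proof of Lemma 2

We first bound the leverages in Step 1 by the standard exchange argument (see Madan et al., 2019). Take $x\in\mathcal S\setminus U$, and let $h'$ denote leverages with respect to $U\cup\{x\}$. Deleting $y$ from this set multiplies the determinant by $1-h'(y)$. By maximality of $U$, the arm $x$ minimizes $h'$, so $h'(x)\le(d+1)/(|U|+1)$. Hence
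$$h(x)=\frac{h'(x)}{1-h'(x)}\le\frac{d+1}{d+2k}\le\frac{2d}{d+k}.$$

Suppose we keep the $n'$ highest estimates among $n$ arms, at accuracy $\alpha$. If the best of the $n$ arms is accurate and fewer than $n'$ arms are inaccurate, the best retained utility drops by at most $2\alpha$. If each arm is inaccurate with probability at most $2^{-J}$, Markov's inequality shows that this condition fails with probability at most $2^{1-J}n/n'$.

In Step 1, $n/n'\le N/d$. The failure probability is at most $\delta/4$ by this bound if $\ell<d$, and by part 2 of Theorem 1 if $\ell=d$. In round $j$ of Step 2, $n/n'\le2$, so the failure probability is at most $2^{-j}\delta/4$. In Step 3, some arm is inaccurate with probability at most $2^{-J}\sum_xh(x)\le\delta/4$. Without failures, the total loss is at most $2\epsilon'(1+5+1)=\epsilon$.

Step 1 has nominal cost $O((d/\epsilon^2+k)(\ell+\log(1/\delta))+(d+k)\log k)$. Round $j$ of Step 2 has more than $k$ and at most $3(d+k)(2/3)^{j-1}$ arms. Since $(2/3)(6/5)^2<1$, these rounds cost $O((d+k)(\log(1/\delta)/\epsilon^2+\log k))$ in total. Step 3 costs $O(k\log(d/\delta)/\epsilon^2+k\log k)$. ∎

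### B.2 Locating an Arm in a Chain

**Lemma 5.** Let $m\ge2$. Given an arm $y$ and a chain of at most $m$ pivots, $O(\log m)$ duels suffice to estimate all differences $u(y)-u(p_i)$, clipped to $[-12,12]$, within $1$. The failure probability is at most $m^{-2}$.

*Proof.* The numbers $c_i=u(y)-u(p_i)$ increase by at least $1$ with each index. Maintain an interval of unresolved indices. While its length $n$ exceeds $100$, duel $y$ against its middle pivot $p_i$ a total of $r=\lceil160(\log m)/n\rceil$ times. If $y$ wins at least half, assign $12$ to all unresolved $j\ge i+n/4$. Otherwise, assign $-12$ to all unresolved $j\le i-n/4$.

An incorrect assignment of $12$ requires $c_i<12-n/4\le-n/8$. In that case $y$ wins at least half of the duels with probability at most
$$2^re^{-rn/16}\le e^{-rn/32}\le m^{-5}.$$
The other assignment is symmetric. Each step resolves at least $n/5$ indices. The lengths therefore decrease geometrically, and the values of $r$ sum to $O(\log m)$.

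For each of the at most $100$ remaining pivots, use $O(\log m)$ duels and return the clipped logit of the win frequency. The clipped logit is Lipschitz on $[0,1]$ with an absolute constant, so Hoeffding's inequality completes the proof. ∎

### B.3 Inference from an Ordering

**Lemma 6.** Let $y_1,\dots,y_n$ lie in the unit ball. All but at most $5+5d\log(1+4nB^2/d)$ indices $j$ have the following property. Whenever $\|\theta\|\le B$ and $\langle\theta,y_i-y_{i+1}\rangle\ge1$ for all $i\le j-2$, we have $\langle\theta,y_1-y_j\rangle>1$.

*Proof.* Put $z_i=y_i-y_{i+1}$ and $\Gamma_i=B^{-2}I+\sum_{l<i}z_lz_l^\top$. Then
$$\prod_{i<n}\big(1+\|z_i\|^2_{\Gamma_i^{-1}}\big)=\frac{\det\Gamma_n}{\det\Gamma_1}\le(1+4nB^2/d)^d.$$
So at most $5d\log(1+4nB^2/d)$ indices have $\|z_i\|_{\Gamma_i^{-1}}>1/2$.

Take $j\ge6$ such that $j-1$ is not one of them, and take $\theta$ as in the statement. The sum $s=\sum_{l\le j-2}\langle\theta,z_l\rangle$ has positive terms and is at least $4$. Therefore $\|\theta\|_{\Gamma_{j-1}}\le1+s$. By Cauchy–Schwarz,
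$$\langle\theta,y_1-y_j\rangle=s+\langle\theta,z_{j-1}\rangle\ge s-\frac{1+s}2>1.\qquad∎$$

### B.4 Proof of Lemma 3 for Duels

We prove both probability bounds with $\eta=1/125$ in place of $1/25$. Put $\gamma=\eta/30$. The procedure uses $O(m\log m)$ duels by construction.

Let $\mathcal E$ be the event that all $2m+1$ calls to $\mathtt{Locate}$ succeed. While they succeed, insertions preserve the chain property. Hence $\mathrm P(\mathcal E^c)\le3/m$. On $\mathcal E$:

- We have $\theta^*\in\Theta$.
- Every draw of Step 1 is within $3$ of a pivot in utility. A draw that is at least $3$ away from all the other draws is itself a pivot.
- Step 2 lists every pair with utility difference at most $6$, and only pairs with difference at most $8$. There are at most $17m$ listed pairs.

On $\mathcal E$, Step 3 needs $O(m)$ duels in expectation. Choose $C_1$ so that it quits with probability at most $\eta/4$ there. Quitting creates no wrong labels, so we analyse the procedure without this cap and add $\eta/4$ at the end.

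Given Steps 1 and 2, the variables $Y$ are independent, with means $\langle\theta^*,z\rangle$ and variances below $4$. If $ww^\top\preceq\gamma V$, then $w$ is in the range of $V$ and $w^\top V^+w\le\gamma$. Hence
$$\mathrm P(|\langle\hat\theta-\theta^*,w\rangle|>s)\le4\gamma/s^2.\tag{3}$$

*Wrong labels.* Fix $x$ and work on $\mathcal E$. The first labelling rule is never wrong, because $\theta^*\in\Theta$. The pivots are at least $1$ apart. So by (3), $x$ is attached to some pivot with $|u(x)-u(p)|>8$ with probability at most $2\sum_{i\ge1}4\gamma/i^2\le14\gamma$.

Otherwise, any pivot $p$ to which $x$ is attached is within $8$ of $x$. If $\hat c(p_1,p)\le10$, then $0\le u(p_1)-u(p)\le11$, and *close* is correct. If not, $u(p_1)-u(p)>9$, and *dominated* is correct. A wrong label thus has probability at most $3/m+14\gamma$.

*Unlabelled arms.* Draw $x\sim q$ independently. Consider the $m+1$ draws formed by $x$ and those of Step 1. Call a draw *isolated* if its utility is at least $3$ away from those of all the others.

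Apply Lemma 6 to the isolated draws in decreasing order of utility. At most $D=5+5d\log(1+4(m+1)B^2/d)$ of them are exceptions. By exchangeability, $x$ is an isolated exception with probability at most $D/(m+1)$.

Suppose $x$ is isolated and not an exception. On $\mathcal E$, the isolated draws above it are pivots, so every $\theta\in\Theta$ meets the hypothesis of Lemma 6. Such a $\theta$ also ranks $p_1$ first among the pivots. Hence $\langle\theta,p_1-x\rangle>1$, and $x$ is labelled.

If $x$ is not isolated, then on $\mathcal E$ it is within $6$ of a pivot. Condition on Step 1. Let $\pi(y)$ be the pivot nearest to $y$ in utility, with ties broken by index. Put $\zeta(y)=y-\pi(y)$ if their utilities are within $6$, and $\zeta(y)=0$ otherwise.

The values of $\zeta$ at $x$ and at the draws $y'_1,\dots,y'_m$ of Step 2 are i.i.d. Their leverages, with respect to the sum $\Sigma$ of their outer products, add up to at most $d$. By exchangeability, $\zeta(x)\zeta(x)^\top\preceq(\gamma/2)\Sigma$ except with probability $2d/(\gamma(m+1))$. Rearranging gives, on $\mathcal E$,
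$$\zeta(x)\zeta(x)^\top\preceq\gamma\sum_i\zeta(y_i')\zeta(y_i')^\top\preceq\gamma V.$$
By (3), $x$ is then attached to $\pi(x)$ except with probability $4\gamma$.

Altogether, $x$ is unlabelled with probability at most
$$\frac3m+\frac\eta4+\frac{D+2d/\gamma}{m+1}+4\gamma.$$
Since $D=O(d(b+\log C_0))$, both bounds are at most $\eta$ for a large enough absolute constant $C_0$. ∎

### B.5 Proof of Lemma 3 for $k>2$

A duel now needs $k-2$ additional arms that do not win too often. We find such arms and then apply Appendix B.4.

For an action $S$, define the *deficit* of $a\in S$ as $g(a)=\min\{10,\max_Su-u(a)\}$. To *profile* $S$, query it $O(k\log(m+k))$ times, record the win counts $n_a$, and set $\hat g(a)=\min\{10,\log(\max_xn_x/n_a)\}$.

Arms within $11$ of $\max_Su$ win with probability at least $e^{-11}/k$. By Chernoff's bounds, their counts are within a factor $e^{1/4}$ of their means, and all other counts are below $e^{-10.5}$ times the largest mean. In that case $|\hat g-g|\le1/2$. We use $O(m+k)$ profiles, and choose the constant so that all succeed with probability at least $1-\eta$.

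*Finding low arms.* Start with any set $F$ of $k-1$ arms. Process one arbitrary arm outside $F$, and then $n=\lceil k/\eta\rceil$ draws from $q$, as follows. If $y\in F$, do nothing. Otherwise, profile $F\cup\{y\}$. If $\hat g(y)\le2$, discard $y$. If not, discard the member of $F$ with the least $\hat g$ and replace it by $y$.

When the profiles succeed, $\max_Fu$ never increases. Let $f$ be its final value. Every discarded arm has utility at least $f-3$. At least $k$ distinct arms were handled, so some discarded arm $x_0$ lies outside the final $F$.

Draw $x\sim q$ independently, and suppose that $x\notin F$ and $u(x)<f-3$. All drawn arms with utility below $f-3$ lie in $F$. So $x$ differs from all $n$ draws, and at most $k-1$ distinct drawn arms have utility at most $u(x)$. Among $n+1$ draws, at most $k$ can have this property relative to the others. By exchangeability, this case has probability at most $k/(n+1)\le\eta$.

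*Labelling.* Define a sampler as follows. Draw $y\sim q$. If $y\notin F$ and a fresh profile of $F\cup\{y\}$ gives $\hat g(y)\le4$, output $y$. Otherwise, output $x_0$. Given $F$ and $x_0$, the outputs are i.i.d. from some distribution $q'$. It satisfies $q'(y)\ge q(y)/2$ whenever $y\notin F$ and $u(y)\ge f-3$. When the profiles succeed, every output has utility at least $f-5$.

Draw $2m$ outputs and run Algorithm 3 on them. To duel two arms, offer them with $k-2$ members of $F$ until one of the two wins. The result has exactly the law of a duel. When the profiles succeed, each attempt ends the duel with probability at least $e^{-5}/k$. Quit with no labels if the duels reach $Ckm\log m$ queries. By Markov's inequality, this adds failure probability at most $\eta$.

Finally, profile $F\cup\{p_1\}$. Relabel each $x\in F$ as close if $\hat g(x)\le2$, and as dominated otherwise. These labels are correct when the profiles succeed. In the first case $u(p_1)-3\le u(x)\le f\le u(p_1)+5$, and in the second $g(x)>1$.

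A fixed arm thus receives a wrong label with probability at most $2\eta$. The expected unlabelled $q$-mass is at most $5\eta=1/25$: the profiles, the cap and the low arms contribute $\eta$ each, and Algorithm 3 contributes $2\eta$. The total cost is $O(k(m+k)\log(m+k))$. ∎

## C Sample Complexity: Lower Bound

Appendices C.1 and C.2 together prove Theorem 3. Fix an algorithm that makes exactly $T$ queries and succeeds with probability at least $1-\delta\ge3/4$. In the distinct-arms model, we add arms with zero features when needed to reach $K$ arms.

### C.1 The Terms $d\log(1/\delta)$ and $k\log(d/\delta)$

We begin with the change of measure used by Gupta et al. (2021). Take the arms $e_1,\dots,e_d$, and let $\theta_1=\Delta e_1$ and $\theta_j=\Delta e_1+2\Delta e_j$ for $j\ge2$. Under $\theta_j$, the best arm is $e_j$, with gap $\Delta$. By Lemma 1 of Kaufmann et al. (2016), the laws $P_j$ of the transcript satisfy $\mathrm{KL}(P_1\|P_j)\ge\log(1/(2.4\delta))$ for $j\ge2$.

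For a given action, let $p_j$ be the probability under $\theta_1$ that a copy of $e_j$ wins. This query contributes
$$\log(1+p_j(e^{2\Delta}-1))-2\Delta p_j\le5\Delta^2p_j$$
to $\mathrm{KL}(P_1\|P_j)$. Since $\sum_jp_j\le1$, summing over $j$ gives $T\ge cd\log(1/\delta)/\Delta^2$. With repeats, this also covers $k\log(d/\delta)$.

With distinct arms, $p_2\le1/K$, which gives $T\ge cK\log(1/\delta)/\Delta^2$. Next compare the parameter $\Delta e_j$ with $0$. For any action, the $\chi^2$-divergence of the winner's law from the uniform law is at most $(e^\Delta-1)^2/K\le3\Delta^2/K$. This also bounds the KL divergence. Fano's inequality for the $d$ parameters $\Delta e_j$ gives
$$\tfrac34\log d\le3\Delta^2T/K+\log2.$$
So $T\ge cK\log d/\Delta^2$ for $d\ge4$. Smaller $d$ is covered by the previous bound.

### C.2 The Term $d\ell$

Let $n=\min\{N,\lfloor e^{d/16}\rfloor\}$. If $n<10^5d$, then $\ell=O(1)$ and Appendix C.1 suffices. Otherwise, put $\lambda=\log(en/d)$, which is at least $\ell/32$.

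**Lemma 7.** There are unit vectors $a_1,\dots,a_n$ such that $\langle a_i,a_j\rangle\le1/2$ for $i\ne j$, and
$$\sum_{j\in S}\langle v,a_j\rangle^2\le48\lambda$$
for every unit vector $v$ and every set $S$ of $d$ indices.

*Proof.* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $\frac12n^2e^{-d/8}\le\frac12$.

Let $A_S$ have rows $a_j$ for $j\in S$. For fixed unit vectors $v,w$, we have $\mathrm P(w^\top A_Sv>\sqrt{12\lambda})\le e^{-6d\lambda}$. The norm of $A_S$ is at most twice the maximum of $w^\top A_Sv$ over a $1/4$-net of the sphere with at most $9^d$ points. So the second property fails with probability at most $e^{d\lambda}81^de^{-6d\lambda}<1/2$. ∎

Use these arms, and let $P_j$ be the law of the transcript under $\theta_j=2\Delta a_j$. The best arm is $a_j$, with gap at least $\Delta$. Put $L=\lambda/10$ and $\nu=960\Delta^2/d$. Suppose, for a contradiction, that
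$$T\le\frac L{2\nu}=\frac{d\lambda}{19200\,\Delta^2}.$$

*The reference environment.* Define a law $Q$ as follows, starting from $Z_0=0$. At step $t$, given the action $(x_1,\dots,x_K)$, draw the winner $I_t$ using the parameter $\phi_t=\nu Z_{t-1}$. Then set
$$g_t=\nabla\log\mu_{I_t}(\phi_t)=x_{I_t}-\sum_i\mu_i(\phi_t)x_i,\qquad Z_t=Z_{t-1}+g_t.$$
We include the algorithm's random seed in the initial history. Under $Q$, the $g_t$ are martingale differences of norm at most $2$. Hence
$$M_t^j=\sum_{s\le t}\langle g_s,\theta_j-\phi_s\rangle$$
is a martingale. Since $\log\mu_i$ is concave, the likelihood ratio of the first $t$ steps satisfies
$$dP_j/dQ\le\exp(M_t^j).\tag{4}$$

*Few of the martingales become large.* Let $v$ be a unit vector with $Z_T=\|Z_T\|v$. The telescoping identity of online gradient descent (Zinkevich, 2003) gives
$$M_T^j=\langle Z_T,\theta_j\rangle-\frac\nu2\|Z_T\|^2+\frac\nu2\sum_t\|g_t\|^2\le X_j+L,\qquad X_j=\frac{2\Delta^2}\nu\langle v,a_j\rangle^2.$$
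By Lemma 7, the $d$ largest $X_j$ sum to at most $dL$. All the others are therefore at most $L$. Thus $\sum_j(M_T^j-2L)_+\le dL$ on every path.

Let $\sigma_j$ be the first time at which $M_t^j\ge3L$. Doob's inequality for the submartingales $(M_t^j-2L)_+$ yields
$$\sum_jQ(\sigma_j\le T)\le\frac1L\sum_j\mathrm E_Q(M_T^j-2L)_+\le d.\tag{5}$$

*Change of measure.* Since $\|\phi_t\|\le2\nu T\le L$, each increment of $M^j$ is at most $4+2L$. So $M^j_{\sigma_j\wedge T}\le5L+4$. The event $E_j=\{\sigma_j\le T\}\cup\{\hat a=a_j\}$ is determined at time $\sigma_j\wedge T$. By (4), $P_j(E_j)\le e^{5L+4}Q(E_j)$. Combining this with (5),
$$\frac1n\sum_jP_j(\hat a=a_j)\le e^4\sqrt{\frac{en}d}\;\frac{d+1}n\le136\sqrt{\frac dn}<\frac12.$$
This contradicts success probability $3/4$. Hence $T\ge cd\ell/\Delta^2$, which completes the proof of Theorem 3. ∎

### C.3 Proof of Theorem 4

For $i,j\le n$, put
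$$a_i=\frac{14^i}{2n^214^n}\,(i^2,i,1),\qquad\theta_j=2n^314^n\,\big(-1,\,2j,\,\tfrac12-j^2\big),$$
with zeros in any further coordinates. Then $\|a_i\|\le1$. Since $n\ge8$, we also have $\|\theta_j\|\le6n^514^n\le e^{5n}\le B$. The utilities are
$$\langle\theta_j,a_i\rangle=n\,14^i\big(\tfrac12-(i-j)^2\big).$$
Arm $a_j$ has utility at least $7n$. The other utilities are at most $-7n$, and their magnitudes at least double from one such arm to the next. So an action that omits $a_j$ is won by a copy of its lowest-indexed arm, except with probability at most $Ke^{-7n}$.

Let $Q$ be the environment in which a uniformly random copy of the lowest-indexed arm always wins. Coupling it with $P_j$ gives
$$P_j(\hat a=a_j)\le Q(a_j\text{ is offered or returned})+TKe^{-7n}.$$
If $T\le n/(4K)$, the average of the right side over $j$ is at most $(KT+1)/n+ne^{-7n}<3/4$. Hence $T^*>n/(4K)$. ∎
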